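\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rema}{Remark}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cM}{\mathcal{M}}
\title{How Many Players Must Pay for Learning the Core?\\ Minimax Regret in Housing Markets with a Known Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a housing market with unknown preferences, each of $N$ players owns one arm and learns her utilities from stochastic rewards. \citet{lin2025} bounded every player's regret against the core by $O(N\log T/\Delta^2)$, where $T$ is the horizon and $\Delta$ is the minimum preference gap, and gave an asymptotic lower bound of this order for one player. We determine how many players must pay this price. When a lower bound $\Delta\le 1/(4N)$ on the gaps is known and $k\le N/20$, the minimax value of the $k$-th largest core regret is, at every known horizon,
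\[
\Theta\Big(\min\Big\{T,\frac{N}{\Delta^2}\Big\}+\frac{N}{k\Delta^2}\log\Big(1+\frac{T\Delta^2}{N}\Big)\Big).
\]
For most players, the product $N\log T$ can therefore be replaced by the sum $N+\log T$. The lower bound holds for centralized policies, and one decentralized algorithm attains it for all these $k$. That algorithm avoids the usual union bound over the market. For $N\ge20$ and the same $\Delta$, it shows that identifying the core with error probability $\delta\le1/8$ takes $\Theta(N\log(1/\delta)/\Delta^2)$ rounds, whereas round-robin exploration needs $\Omega(N\log N/\Delta^2)$ rounds already for constant $\delta$.
\end{abstract}

\section{Introduction}
In the housing market of \citet{shapley1974}, every agent owns one indivisible good, and goods are exchanged without money. With strict preferences, the Top Trading Cycle (TTC) algorithm finds the only allocation that no coalition can improve upon by trading its own goods \citep{roth1977}.

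\citet{lin2025} turned this market into a multi-player bandit problem. Agents are players, goods are arms, and each player's regret is measured against her arm in the core. Lin's decentralized algorithm samples all arms in round robin until every ranking is known, and then runs TTC. Every player has regret $O(N\log T/\Delta^2)$. Lin also gave an instance in which one player has regret of this order as $T\to\infty$, because everyone else must try her arm.

That instance shows that one player can be unlucky. It does not show that the whole market must pay the same price, and it does not cover finite horizons. Two effects have to be separated. The first is the cost of \emph{finding} the core, which may fall on many players, since one close comparison can redirect many trades. The second is the cost of \emph{confirming} it, which falls on the players who explore and on those they displace. We measure both through the $k$-th largest of the $N$ regrets. Write
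\begin{equation}\label{eq:rate}
L=\log\Big(1+\frac{T\Delta^2}{N}\Big),\qquad
\rho_k=\min\Big\{T,\frac N{\Delta^2}\Big\}+\frac{NL}{k\Delta^2}.
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item For $k\le N/20$, $\Delta\le1/(4N)$ and every $T$, every policy has $k$ players with regret $\Omega(\rho_k)$ in some market with all gaps at least $\Delta$ (Theorem~\ref{thm:lower}). In particular, a constant fraction of the players can be forced to suffer linear regret up to time $N/\Delta^2$.
\item We give a decentralized algorithm, which knows $\Delta$ and $T$, whose $k$-th largest regret is $O(\rho_k)$ for every $k$ (Theorem~\ref{thm:upper}). All but at most $L$ players thus have regret $O(N/\Delta^2)$. Lin's algorithm does not need $\Delta$; ours does.
\item For $N\ge20$, known $\Delta\le1/(4N)$ and $\delta\le1/8$, the core can be identified with error $\delta$ in $\Theta(N\log(1/\delta)/\Delta^2)$ rounds, and no faster (Theorem~\ref{thm:id}). Round robin loses a factor $\log N$ at constant $\delta$.
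\item The improvement needs all gaps to be large. If only the gaps to the core arms are at least $\Delta\le1/(4N)$, then $\lfloor N/20\rfloor$ players can be forced to have regret $\Omega(NL/\Delta^2)$ (Proposition~\ref{prop:weak}).
\end{itemize}

The hardest step is to show that the first term of $\rho_k$ has no factor $\log N$. TTC makes up to $2N$ dependent decisions, and one wrong decision can spoil the rest. In $O(N/\Delta^2)$ rounds we can afford only constant confidence per decision. Our algorithm therefore makes many mistakes, and repairs them by rechecking old decisions in parallel while it makes new ones.

\section{Related Work}
\paragraph{Bandit Learning in Housing Markets}
The closest work is \citet{lin2025}, whose model, benchmark and gap parameter we use. Besides the results above, it gives a centralized anytime algorithm with regret $O(N^2\log T/\Delta^2)$ per player. In its lower-bound instance, each player is indifferent among her non-core arms, so only the gaps to the core arms are positive. Our main lower bound keeps all gaps at least $\Delta$.

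\paragraph{Competing Bandits in Two-sided Matching Markets}
Individual stable regret was studied by \citet{liu2020}, \citet{sankararaman2021} and \citet{kong2023}, among others. The idea of bounding a player's regret from below by the number of times others must try her arm comes from \citet{sankararaman2021} and is also used by Lin. For centralized serial dictatorship with Gaussian rewards, \citet{xu2026} describe exactly how the coefficients of $\log T$ can be shared among players who have distinct best arms. \citet{pagare2025} study the identification of a unique stable matching as $\delta\to0$. Both results are asymptotic on a fixed instance, so they do not capture the first term of $\rho_k$.

\paragraph{Computing with Noisy Information}
Repeating each query of an algorithm a logarithmic number of times makes it robust to noise. \citet{feige1994} showed that this factor can be avoided for some problems and is necessary for others. \citet{li2024} use such union bounds to compute picking-sequence allocations from noisy queries. We borrow two ideas from this area. Our subroutines are versions of the halving methods of \citet{evendar2006} and \citet{karnin2013}. Running ahead on unverified decisions and correcting them later is the principle of interactive coding \citep{schulman1996}. The additional difficulty here is congestion: in each round, a player can sample only one arm and an arm can serve only one player.

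\section{Problem Setting}
Players and arms are indexed by $[N]$, with $N\ge2$, and player $i$ owns arm $i$. Her utility for arm $j$ is $U(i,j)\in[0,1]$. In each round, each player proposes to one arm or abstains. If $i$ is the only proposer to $j$, she is matched to it and receives an independent $1$-subgaussian reward with mean $U(i,j)$, drawn from a fixed distribution. Players who collide or abstain receive $0$. In the \emph{decentralized} model of \citet{lin2025}, players share the indices and a clock, and each observes her own rewards and the set of proposers to the arm she owns. A \emph{centralized} policy observes everything and chooses all proposals.

\begin{defn}[Separated Markets]
The class $\cM(N,\Delta)$ consists of the markets with $|U(i,j)-U(i,h)|\ge\Delta$ for all $i$ and all $j\ne h$. Equivalently, Lin's minimum preference gap $\Delta_{\min}$ is at least $\Delta$.
\end{defn}
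In such a market $(N-1)\Delta\le1$, so $N^2\le4/\Delta^2$. Also, a player's $r$-th arm above or below a given arm differs from it by at least $r\Delta$.

Let $\mu^*$ be the core matching, that is, the outcome of TTC. If $X_i(t)$ is the reward of player $i$ in round $t$, her core regret is
\[
\Reg_i(T)=T\,U(i,\mu^*(i))-\E\sum_{t=1}^T X_i(t).
\]
We write $\Reg_{(k)}(T)$ for the $k$-th largest of these $N$ numbers. Logarithms are natural unless a base is shown, and $\log_+x=\max\{\log x,0\}$. All implicit constants are absolute, and we do not optimize them.

\paragraph{Offline Top-Trading-Cycle Algorithm}
In TTC, each remaining player points to her favorite remaining arm, which we identify with its owner. A cycle of pointers trades and leaves, and the process repeats. With strict preferences, the outcome $\mu^*$ does not depend on the order in which cycles leave. Moreover, no coalition can redistribute its own arms so that every member does at least as well as under $\mu^*$ and one does better \citep{roth1977}.

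For the analysis we fix one execution, in the style of \citet{abdulkadiroglu1999}, and call it the \emph{reference walk}. It maintains a path of players. An empty path is restarted at the smallest remaining player. The last player on the path points to her favorite remaining arm. If its owner is not on the path, the owner is appended. Otherwise the resulting cycle leaves, and the rest of the path is kept.

\begin{defn}[Critical Pairs]
A pair $(i,j)$ is \emph{critical} if player $i$ points to arm $j$ at some time in the reference walk.
\end{defn}
An arm is pointed to at most once to append its owner and at most once to close a cycle. So \emph{each arm lies in at most two critical pairs}, and there are at most $2N$ in total. The pair $(i,\mu^*(i))$ is critical, and every critical pair $(i,j)$ has $U(i,j)\ge U(i,\mu^*(i))$.

\section{Decentralized Algorithm}
The players keep a common record of \emph{open} pairs. An open pair $(i,j)$ is a tentative pointer from $i$ to $j$. For each other arm $h$, called a \emph{challenger}, the triple $e=(i,j,h)$ has a \emph{verdict}, ``better'' or ``worse'', which says how $i$ is believed to rank $h$ relative to $j$. The triple also has a \emph{base key} $\kappa_e\ge1$ and a test count $s_e$, initially $0$. Its \emph{key} is $\kappa_e2^{s_e}$.

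Let $A$ be a large absolute constant, and put
\[
n=\lceil A/\Delta^2\rceil,\qquad n_\ell=\lceil n2^{-3\ell/2}\rceil,\qquad \ell_0=\lfloor\log_2N\rfloor .
\]
We use three subroutines. Every stage and every test uses fresh samples, and ties are broken by index.

\begin{itemize}
\item \textsc{Select}$(i,S)$ starts with the list $S$. For $\ell=\ell_0,\dots,0$, player $i$ samples each listed arm $n_\ell$ times and keeps the $2^\ell$ arms with the largest averages, or all of them if there are fewer. It returns the last arm.
\item \textsc{Scan}$(i,j)$ starts with the list $[N]\setminus\{j\}$. For $\ell=\ell_0,\dots,0$, player $i$ samples $j$ and each listed arm $n_\ell$ times. She keeps the $2^\ell-1$ arms whose averages are closest to that of $j$, or all of them if there are fewer. Every other listed arm leaves and is given \emph{lane} $\ell$. Its verdict is ``better'' if its average exceeds that of $j$, and ``worse'' otherwise. At most $2^\ell$ arms get lane $\ell$.
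\item A \emph{test} of $e=(i,j,h)$ samples $j$ and then $h$, $n$ times each, and increments $s_e$. Let $D_e$ be the average reward of $h$ minus that of $j$ over all tests of $e$ so far. The verdict becomes ``better'' if $D_e>0$, and ``worse'' otherwise. The triple is \emph{retired} if
\begin{equation}\label{eq:retire}
D_e\le-\sqrt{4\Lambda_e/(s_en)},\qquad\text{where }\Lambda_e=L+\log_+(N/\kappa_e).
\end{equation}
\end{itemize}
\textsc{Select} and \textsc{Scan} each take at most $\sum_{\ell\le\ell_0}2^{\ell+1}n_\ell\le7n+4N$ rounds. We pad them to this length, and the other players abstain while they run.

A \emph{replay} runs TTC on the record and uses no rounds. It starts with $S=[N]$. An open pair $(i,j)$ \emph{qualifies} if $i,j\in S$ and every challenger in $S$ has verdict ``worse''. Each player with a qualifying pair points to the smallest such $j$. If the pointers contain a cycle, the replay removes one from $S$, chosen by a fixed rule, and recomputes the pointers. If $S$ becomes empty, the replay is \emph{complete}, and the removed cycles form a matching $\hat\mu$. Otherwise, once no cycle is left, it follows the pointers from $\min S$ to a player $i$ who has none, and is \emph{stuck} at $(i,S)$.

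The pointers in the removed cycles and on this last path are the \emph{active} pairs. They have distinct players and distinct arms. A triple is \emph{pending} if its pair is active, its verdict is ``worse'', and it is not retired.

\begin{algorithm}[t]
\caption{Speculate-and-Audit TTC}\label{alg}
\begin{algorithmic}[1]
\Require gap bound $\Delta$, confidence parameter $L>0$.
\State No pair is open. Every arm $h$ has \emph{load} $M_h=1$.
\Loop\Comment{each iteration is one \emph{step}}
\State Run a replay and list the pending triples.
\If{the replay is complete and no triple is pending}
\State Commit to $\hat\mu$ for all remaining rounds.
\ElsIf{the replay is stuck at $(i,S)$}
\State $j\gets\textsc{Select}(i,S)$.
\If{$(i,j)$ is not open}
\State Open $(i,j)$ and run \textsc{Scan}$(i,j)$.
\State For each $h\neq j$, with lane $\ell$: set $\kappa_{(i,j,h)}\gets8^\ell M_h$, then $M_h\gets M_h+4^{-\ell}$.
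\Else
\State Test $(i,j,h)$ for the smallest $h\in S\setminus\{j\}$ with verdict ``better''.\label{line:retest}
\EndIf
\State Player $i$ broadcasts the changes to the record.
\EndIf
\State \emph{Audit:} go through the listed triples in increasing order of key. Choose each one that shares neither its player nor its challenger with a triple already chosen.
\State Test the chosen triples simultaneously. Each tester broadcasts her verdict and whether the triple retired.
\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the procedure. The arm $h$ in Line~\ref{line:retest} exists because $(i,j)$ does not qualify. The stuck player has no active pair, so her work does not affect the listed triples. The tests of an audit do not collide: their first $n$ rounds use the distinct arms of active pairs, and their last $n$ rounds use distinct challengers. If the replay is complete, a player $i$ who is not testing plays $\hat\mu(i)$ during these $2n$ rounds, except that she abstains while it is being sampled as a challenger. If the replay is stuck, she abstains.

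\begin{rema}[Communication]
All players can broadcast one bit simultaneously in $N$ rounds. In the $j$-th round, those whose bit is $1$ propose to arm $j$, and its owner reads the set of proposers. An audit thus needs $2N$ rounds of communication. The stuck player sends $O(N)$ bits, since a scan is described by two bits per listed arm per stage. As $N^2\le4/\Delta^2$, every step lasts $O(1/\Delta^2)$ rounds. We do not need Lin's further assumption that the set of available arms is public.
\end{rema}

The keys decide who may use a congested arm. A request that joins a long queue gets a large key, so an error in it is found slowly. However, an arm lies in only two critical pairs, so long waits that matter are rare. A player may also point to many arms in turn. Only her current pointer is audited, and we show that errors in her earlier pointers do no harm.

\subsection{Theoretical Analysis}
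\begin{defn}[Exposure]
Let $w_{ij}=\Delta^2/(U(i,\mu^*(i))-U(i,j))^2$ if $U(i,j)<U(i,\mu^*(i))$, and $w_{ij}=0$ otherwise. The \emph{exposure} of player $i$ is $w_i=\sum_jw_{ij}+\sum_{i'}w_{i',\mu^*(i)}$.
\end{defn}
In $\cM(N,\Delta)$ we have $\sum_jw_{ij}\le\sum_{r\ge1}r^{-2}<2$, and hence $\sum_iw_i\le4N$.

\begin{thm}\label{thm:upper}
Run Algorithm~\ref{alg} with $L$ as in \eqref{eq:rate}. In every market of $\cM(N,\Delta)$, every player $i$ satisfies
\[
\Reg_i(T)=O\Big(\frac{N+(1+w_i)L}{\Delta^2}\Big).
\]
Consequently, $\Reg_{(k)}(T)=O(\rho_k)$ for all $k\in[N]$.
\end{thm}

Call a triple $(i,j,h)$ \emph{dangerous} if $(i,h)$ is critical and $U(i,h)>U(i,j)$. An active pair is \emph{faulty} if one of its dangerous triples has verdict ``worse''. A step is \emph{good} if its replay is complete and no active pair is faulty, and \emph{bad} otherwise.

Fix a finite cap on the number of steps. Let $F$ be the event that a dangerous triple is retired within the cap. A step within the cap is \emph{counted} if no dangerous triple has been retired when it begins. Let $B$ be the number of bad counted steps.

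\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take the cap to be $T$, which covers the horizon. A round in which $i$ is matched to $\mu^*(i)$ adds no expected regret, and any other round adds at most $1$. We bound the expected number of other rounds.

On $F$ we charge all $T$ rounds. By Lemma~\ref{lem:bad}, this costs at most $Te^{-L}\le N/\Delta^2$. Outside $F$, all steps are counted, and a faulty pair always has a pending triple. So the algorithm can commit only in a good step, and then $\hat\mu=\mu^*$ by Lemma~\ref{lem:sound}.

The bad counted steps take $O(N/\Delta^2)$ rounds in expectation, by Lemma~\ref{lem:bad}. In the tests of a good step, player $i$ leaves $\mu^*(i)$ only when she is a tester or $\mu^*(i)$ is a challenger. By Lemma~\ref{lem:audit}, this costs at most $n(8N+Lw_i)$ rounds in expectation. Finally, each good step before commitment contains a test. Lemma~\ref{lem:audit} therefore bounds the expected communication in good counted steps by $2N\cdot N(4N+2L)=O((N+L)/\Delta^2)$ rounds. This proves the first claim.

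Fewer than $k$ players have $w_i>4N/k$. This gives the second claim when $T\ge N/\Delta^2$. For smaller $T$, use $\Reg_i(T)\le T$.
\end{proof}

The three lemmas hold for every $L>0$ and every finite cap. They are proved in Appendix~\ref{app:upper}.

\begin{lem}[Soundness]\label{lem:sound}
Suppose that no active pair is faulty. If the replay is complete, then $\hat\mu=\mu^*$. If it is stuck at $(i,S)$, then $i$ and her true favorite arm in $S$ form a critical pair.
\end{lem}

\begin{lem}[Bad Steps]\label{lem:bad}
$\E B\le7N$ and $\Prob(F)\le e^{-L}/4$.
\end{lem}

\begin{lem}[Cost of Audits]\label{lem:audit}
Consider the tests made in good counted steps. In expectation, at most $4N+L\sum_hw_{ih}$ of them are made by player $i$, and at most $4N+L\sum_iw_{ih}$ of them have challenger $h$.
\end{lem}

\section{Regret Lower Bound}
Core regret can be negative in a given round, so a policy may be able to repay a player for early losses. To rule this out, we build markets in which the players who lose have their first choice in the core. A single close comparison decides which of two large groups these players are. Throughout this section, $1\le k\le N/20$, $0<\Delta\le1/(4N)$, and rewards are Bernoulli.

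\paragraph{Ring Markets}
Fix $q\in\{1,k\}$ and let $m=N-q-8k\ge N/2$. The players are $z_1,\dots,z_q$, the \emph{contestants} $c_1,\dots,c_m$, and four players $y_r,o_r,a_r,b_r$ for each $r\in[2k]$. Arrange some of them in the ring
\[
z_1\to\dots\to z_q\to c_1\to\dots\to c_m\to y_1\to\dots\to y_{2k}\to z_1,
\]
and write $x^+$ for the successor of $x$. Assign each contestant $c_u$ an arm $z_{p(u)}$, as evenly as possible. The market $U_0$ has the following top two choices.
\begin{center}
\begin{tabular}{lccc}
player & first choice (utility $3/4$) & second choice & utility of second choice\\\hline
$z_p$ & $z_p^+$ & $z_p$ & $1/2$\\
$c_u$ & $c_u^+$ & $z_{p(u)}$ & $3/4-\Delta$\\
$y_r$ & $y_r^+$ & $a_r$ & $1/2$\\
$o_r$ & $y_r$ & $b_r$ & $1/2$\\
$a_r$, $b_r$ & $o_r$ & own arm & $1/2$
\end{tabular}
\end{center}
Each player's other arms have utilities $1/2-\Delta,1/2-2\Delta,\dots$, in any fixed order. The market $U_u$, for $u\in[m]$, differs from $U_0$ only in that $U_u(c_u,z_{p(u)})=3/4+\Delta$. All these markets lie in $\cM(N,\Delta)$.

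\begin{lem}[Two Cores]\label{lem:cores}
In $U_0$, every ring player gets her first choice, and $b_r$ gets arm $o_r$ for every $r$. In each $U_u$ with $u\in[m]$, player $a_r$ gets arm $o_r$ for every $r$.
\end{lem}

Let $T_{c,z}(t)$ be the number of the first $t$ rounds in which player $c$ is matched to arm $z$.

\begin{lem}[Regret and Exploration]\label{lem:two}
If a centralized policy has $\Reg_{(k)}(T)\le R$ in both $U_0$ and $U_u$, then for all integers $1\le t\le T$,
\[
R\ge\frac t{32}\exp\big(-24\Delta^2\,\E_0T_{c_u,z_{p(u)}}(t)\big).
\]
\end{lem}

\begin{thm}\label{thm:lower}
Let $1\le k\le N/20$, $0<\Delta\le1/(4N)$ and $T\ge1$. For every centralized policy, even one that knows $k$, $\Delta$ and $T$, some Bernoulli market in $\cM(N,\Delta)$ has $\Reg_{(k)}(T)=\Omega(\rho_k)$.
\end{thm}

\begin{proof}[Proof Idea]
With $q=1$, all contestants need the same arm. After a small multiple of $N/\Delta^2$ rounds, one of them has barely sampled it, so the policy cannot know whether to serve the $a_r$ or the $b_r$. With $q=k$, the policy can sacrifice at most $k-1$ of the $k$ players who hold the arms $z_p$. A protected holder limits the exploration of $\Omega(N/k)$ contestants. Appendix~\ref{app:lower} gives the full proof.
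\end{proof}

\begin{coro}\label{cor:minimax}
Under the assumptions of Theorem~\ref{thm:lower}, the minimax value of $\Reg_{(k)}(T)$ over $\cM(N,\Delta)$ is $\Theta(\rho_k)$. The minimax value of $\frac1N\sum_i\max\{\Reg_i(T),0\}$ is $\Theta(\min\{T,N/\Delta^2\}+L/\Delta^2)$. Both statements hold for centralized and for decentralized policies that know $\Delta$ and $T$.
\end{coro}
\begin{proof}
The first statement combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the second, average Theorem~\ref{thm:upper} using $\sum_iw_i\le4N$ and $\Reg_i(T)\le T$, and apply Theorem~\ref{thm:lower} with $k=\lfloor N/20\rfloor$.
\end{proof}

The factor $1/k$ arises because a player in a separated market has few arms close to her core arm. It disappears under the weaker gap condition satisfied by Lin's lower-bound instance.

\begin{prop}\label{prop:weak}
Let $k,N,\Delta,T$ be as in Theorem~\ref{thm:lower}. For every centralized policy, there is a Bernoulli market with strict preferences in which $|U(i,j)-U(i,\mu^*(i))|\ge\Delta$ whenever $j\ne\mu^*(i)$, and $\Reg_{(k)}(T)=\Omega(NL/\Delta^2)$.
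\end{prop}

\section{Identifying the Core}
The first term of $\rho_k$ is the time needed to find the core. Say that a procedure \emph{identifies the core in $t$ rounds with error $\delta$} if, in every market of $\cM(N,\Delta)$, it outputs $\mu^*$ after $t$ rounds with probability at least $1-\delta$.

\begin{thm}\label{thm:id}
Let $N\ge20$, let $\Delta\le1/(4N)$ be known, and let $\delta\le1/8$. The least such $t$ is $\Theta(N\log(1/\delta)/\Delta^2)$, for centralized and for decentralized procedures. A procedure that samples each player--arm pair at most $\lceil t/N\rceil$ times, as round robin does, needs $t=\Omega(N\log N/\Delta^2)$ even for error $1/4$.
\end{thm}

\begin{proof}
Run Algorithm~\ref{alg} with $L=2$ for at most $70N$ steps. If it commits, output that matching. Otherwise output the matching produced by a majority of the replays, if there is one. By Lemma~\ref{lem:sound}, the output is $\mu^*$ unless $F$ occurs or $B\ge35N$. By Lemma~\ref{lem:bad} and Markov's inequality, this has probability at most $e^{-2}/4+1/5<1/4$. A run takes $O(N/\Delta^2)$ rounds, and a majority vote over $O(\log(1/\delta))$ independent runs has error $\delta$.

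For the lower bound, take the ring markets with $k=q=1$. Some contestant has $\E_0T_{c_u,z_1}(t)\le t/m\le2t/N$, and $U_0$ and $U_u$ have different cores. Lemma~\ref{lem:bh} and \eqref{eq:kl} give $2\delta\ge\frac12\exp(-48\Delta^2t/N)$, as required.

For the last claim, form $\lfloor N/2\rfloor$ couples $(2r-1,2r)$. Player $2r$ likes arm $2r-1$ best. Player $2r-1$ values her own arm at $3/4$, arm $2r$ at $3/4\pm\Delta$, and all other arms at most $1/2$. Fix the remaining utilities so that the market is separated, and choose the signs independently and uniformly. A couple trades in the core exactly when its sign is positive.

Give the procedure all $\lceil t/N\rceil$ samples of every pair. The signs are independent given the samples. By Lemma~\ref{lem:bh} and \eqref{eq:kl}, the best guess of each sign is wrong with probability at least $\beta=\frac14\exp(-24\Delta^2\lceil t/N\rceil)$. The success probability is thus at most $(1-\beta)^{\lfloor N/2\rfloor}$. For this to be at least $3/4$, we need $\lceil t/N\rceil=\Omega(\log N/\Delta^2)$.
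\end{proof}

\section{Conclusion and Discussion}
For known $\Delta\le1/(4N)$, Lin's rate is the right one for the worst-off player, with $\log T$ replaced by $L$. For the $k$-th worst-off player, with $k\le N/20$, the logarithmic term can be divided by $k$, down to a floor of $\min\{T,N/\Delta^2\}$. Two questions remain open.

\paragraph{Unknown Gaps}
Algorithm~\ref{alg} uses $\Delta$ to set the length of a step. We do not know whether one algorithm attains $O(\rho_k)$ for all $\Delta$ simultaneously.

\paragraph{The Best-off Players}
The upper bound holds for every $k$, but the lower bound covers only $k\le N/20$. We have not determined the minimax rate for larger $k$.

\appendix
\section{Proof of Regret Upper Bound}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:sound}}
Call $K\subseteq[N]$ \emph{closed} if it is a union of cycles of $\mu^*$ and no critical pair $(i,j)$ has $i\in K$ and $j\notin K$.

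\begin{lem}\label{lem:walk}
Let $K\ne[N]$ be closed and let $S=[N]\setminus K$. Put $v_1=\min S$, and let $v_{r+1}$ be the true favorite of $v_r$ in $S$. Let $r^*$ be the first index with $v_{r^*+1}\in\{v_1,\dots,v_{r^*}\}$. Then $(v_r,v_{r+1})$ is critical for all $r\le r^*$.
\end{lem}
\begin{proof}
Every cycle of the reference walk lies in $K$ or in $S$. Follow the walk until the first cycle in $S$ leaves. Until then, all of $S$ remains in the market.

No player in $K$ points into $S$. So the path always consists of players in $S$ followed by players in $K$, and the first player of $S$ to enter it does so at a restart. That player is $v_1$, and there is no further restart in this period. Whenever $v_r$ points into $S$, she points to her favorite in $S$, which is $v_{r+1}$. The period ends when such a pointer hits the path, that is, when $v_{r^*}$ points to $v_{r^*+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
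We show by induction that the set $K$ of players removed by the replay is closed, and that their pointers agree with $\mu^*$. This holds for $K=\emptyset$. Let $C$ be the next cycle, removed from $S=[N]\setminus K$, and let $i\in C$ point to $j$.

The arm $\mu^*(i)$ lies in $S$, and $(i,\mu^*(i))$ is critical. Since $(i,j)$ qualifies and is not faulty, $U(i,j)\ge U(i,\mu^*(i))$. This holds for every $i\in C$, and $C$ trades only its own arms. By the core property and strictness of preferences, $j=\mu^*(i)$ for every $i\in C$.

Now let $(i,h)$ be critical, with $i\in C$ and $h\ne\mu^*(i)$. The triple $(i,\mu^*(i),h)$ is dangerous, so its verdict is ``better''. Since the pair qualifies, $h\notin S$. Thus $K\cup C$ is closed. This completes the induction and proves the claim for a complete replay.

If the replay is stuck, apply Lemma~\ref{lem:walk} to the final set $K$. The replay's path starts at $v_1$. Suppose it reaches $v_r$, with $r\le r^*$, and $v_r$ has a pointer $j$. If $j\ne v_{r+1}$, then $(v_r,j,v_{r+1})$ is dangerous and has verdict ``worse'', which is excluded. So the path follows $v_1,v_2,\dots$. The pointers contain no cycle, so it stops at some $v_r$ with $r\le r^*$, and $(v_r,v_{r+1})$ is critical.
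\end{proof}

\subsection{Estimates for the Subroutines}
For a triple $e=(i,j,h)$, let $\gamma_e=|U(i,h)-U(i,j)|/\Delta\ge1$. Draw in advance the samples for an infinite sequence of tests of $e$, independently of everything else. Once the pair is opened, this defines a verdict after $s$ tests for every $s\ge0$, where $s=0$ refers to the scan. Let $\sigma_e$ be the last $s$ at which the verdict is wrong, and set $Y_e=2^{\sigma_e}$. If the verdict is never wrong, set $Y_e=0$. At most $Y_e$ tests of $e$ begin with a wrong verdict, because $\sigma+1\le2^\sigma$ for integers $\sigma\ge0$. Put $\varepsilon=1/256$.

\begin{lem}\label{lem:est}
If $A$ is large enough, then \textsc{Select}$(i,S)$ returns the true favorite of $i$ in $S$ with probability at least $1/2$, given the past. Moreover, condition on the history just before \textsc{Scan}$(i,j)$. Let $e=(i,j,h)$, let $M$ be the load of $h$ at that time, and let $\ell$ be the lane that $h$ receives. Then:
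\begin{enumerate}
\item[(a)] $\E[8^\ell Y_e]\le\varepsilon\gamma_e^{-2}$.
\item[(b)] If $U(i,h)>U(i,j)$, then $e$ is ever retired with probability at most $\varepsilon\gamma_e^{-2}e^{-L}M/N$.
\item[(c)] If $U(i,h)<U(i,j)$, then, given also the scan, the expected number of tests of $e$ is at most $2+\Lambda_e\gamma_e^{-2}$.
\end{enumerate}
\end{lem}
\begin{proof}
We use Lemma~\ref{lem:tail} throughout. If \textsc{Select} drops the favorite at stage $\ell$, it keeps $2^\ell$ other arms, and one of these is worse by at least $2^\ell\Delta$. At most $2^{\ell+1}$ arms are listed. The failure probability is therefore at most $\sum_{\ell\ge0}2^{\ell+1}\exp(-A2^{\ell/2}/4)\le1/2$.

For the scan, write $\gamma=\gamma_e$, fix a stage $\ell$, and put $\theta=(\gamma+2^\ell)\Delta/16$. Suppose that $h$ leaves at this stage, and that every listed arm's difference from $j$ is estimated with error less than $\theta$. Fewer than $2^\ell$ arms other than $j$ have utility at distance less than $2^{\ell-1}\Delta$ from $U(i,j)$. So among $h$ and the $2^\ell-1$ kept arms, one is at distance at least $2^{\ell-1}\Delta$. Its estimated distance is at most that of $h$. Hence $\gamma\Delta+\theta>2^{\ell-1}\Delta-\theta$, which gives $2^\ell<3\gamma$. Then $\theta<\gamma\Delta$, and the verdict on $h$ is right.

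Let $G$ be the event that the scan's verdict on $h$ is wrong or that its lane satisfies $2^\ell\ge3\gamma$. Conditioning on the list at stage $\ell$, we obtain
\[
\Prob(G\text{ and lane }\ell)\le2^{\ell+2}e^{-n_\ell\theta^2/4}\le2^{\ell+2}\exp\big(-A\sqrt{\gamma+2^\ell}/1024\big).
\]
Since $\sqrt{\gamma+2^\ell}\ge(\sqrt\gamma+2^{\ell/2})/2$, a large $A$ gives $\E[8^\ell\mathbf 1_G]\le\varepsilon\gamma^{-2}/2$ for all $\gamma\ge1$. In particular, $\E8^\ell\le28\gamma^3$.

The verdict after $s\ge1$ tests is independent of the scan, and is wrong with probability at most $e^{-sA\gamma^2/4}$. For large $A$ and all $\gamma\ge1$,
\begin{equation}\label{eq:tests}
28\gamma^3\sum_{s\ge1}2^se^{-sA\gamma^2/4}\le\varepsilon\gamma^{-2}/2.
\end{equation}
Part (a) follows from $Y_e\le\mathbf 1_G+\sum_{s\ge1}2^s\mathbf 1\{\text{the verdict after $s$ tests is wrong}\}$.

For (b), $D_e$ has mean $\gamma\Delta$. Given the scan, \eqref{eq:retire} holds after $s$ tests with probability at most
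\[
\exp\Big(-\frac{sn}4\big(\gamma\Delta+\sqrt{4\Lambda_e/(sn)}\big)^2\Big)\le e^{-\Lambda_e}e^{-sA\gamma^2/4}.
\]
Also, $e^{-\Lambda_e}\le e^{-L}8^\ell M/N$. Sum over $s$, average over the scan, and use \eqref{eq:tests}.

For (c), take $A\ge16$. When $s\ge\Lambda_e/\gamma^2$, the square root in \eqref{eq:retire} is at most $\gamma\Delta/2$, while $D_e$ has mean $-\gamma\Delta$. So \eqref{eq:retire} fails with probability at most $e^{-sA/16}$. A retired triple has verdict ``worse'' and is never tested again. The expected number of tests is thus at most $\lceil\Lambda_e/\gamma^2\rceil+\sum_{s\ge1}e^{-s}$.
\end{proof}

\begin{lem}[Keys]\label{lem:keys}
Let $x>0$. At most $2x$ triples with a given challenger have base key at most $x$, and the same holds for the triples of a given pair. A given triple is pending with key at most $x$ in at most $8x$ steps.
\end{lem}
\begin{proof}
Consider the triples with challenger $h$ and lane $\ell$. Their base keys are at least $8^\ell$. Each of them raises $M_h$ by $4^{-\ell}$, so successive base keys differ by at least $2^\ell$. At most $x2^{-\ell}$ of these keys are therefore at most $x$, and we sum over $\ell$. A given pair has at most $2^\ell$ triples in lane $\ell$, each with base key at least $8^\ell$, and $\sum_{\ell:8^\ell\le x}2^\ell\le2x$.

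Suppose that $e$ is pending with key at most $x$. The audit then tests a triple with key at most $x$ that has the same player or the same challenger as $e$, possibly $e$ itself. A pending triple with the same player belongs to the same pair. Each test doubles the key of the tested triple. So the two families together undergo at most $2\sum_{s\ge0}2x2^{-s}=8x$ tests at keys at most $x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bad}}
\begin{proof}
For $e=(i,j,h)$, let $I_e$ indicate that $(i,j)$ is opened in a counted step. In that case, let $M_e$ be the load of $h$ just before the scan. Both are determined before the scan and the tests of $e$ are observed, so Lemma~\ref{lem:est} applies conditionally on them. Define
\[
W=\E\sum_{e\text{ dangerous}}I_eM_e\gamma_e^{-2}.
\]
Let $\bar M_h$ be the load of $h$ after the last counted step. Each opening raises the total load by at most $\sum_\ell2^\ell4^{-\ell}\le2$. Openings occur only in bad steps, at most one per step, so $\sum_h\bar M_h\le N+2B$. For a fixed critical pair $(i,h)$, the sum of $\gamma_{(i,j,h)}^{-2}$ over the arms $j$ worse than $h$ is less than $2$. Each $h$ lies in at most two critical pairs. Hence
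\begin{equation}\label{eq:W}
W\le4\,\E\sum_h\bar M_h\le4(N+2\,\E B).
\end{equation}

\emph{Steps with a faulty pair.} In such a counted step, some dangerous triple $e$ is pending with a wrong verdict. Its key is then at most $\kappa_eY_e$. By Lemma~\ref{lem:keys}, this happens in at most $8\kappa_eY_e$ steps. Since $\kappa_e=8^\ell M_e$, Lemma~\ref{lem:est}(a) bounds the expected number of these steps by $8\varepsilon W$.

\emph{Stuck steps with no faulty pair.} Call such a counted step a \emph{success} if \textsc{Select} returns the true favorite $j$ of $i$ in $S$. This has conditional probability at least $1/2$. By Lemma~\ref{lem:sound}, $(i,j)$ is then critical. A success either opens this pair or tests a triple $(i,j,h)$ whose verdict is ``better'' although $h$ is worse. There are at most $2N$ successes of the first kind. By Lemma~\ref{lem:est}(a), each critical pair accounts for at most $2\varepsilon$ successes of the second kind in expectation. The expected number of these steps is therefore at most $2\cdot2N(1+2\varepsilon)\le5N$.

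Together with \eqref{eq:W}, these bounds give
\[
\E B\le5N+32\varepsilon(N+2\,\E B)=\tfrac{41}8N+\tfrac14\E B.
\]
The cap makes $\E B$ finite, so $\E B\le7N$ and $W\le60N$. Finally, the first dangerous triple to retire belongs to a pair opened in a counted step. By Lemma~\ref{lem:est}(b), $\Prob(F)\le\varepsilon e^{-L}W/N\le e^{-L}/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:audit}}
\begin{proof}
By Lemma~\ref{lem:sound}, every test in a good step is an audit of a triple $e=(i,\mu^*(i),h)$. If $i$ prefers $h$ to $\mu^*(i)$, the triple is audited only when its verdict is wrong. This happens at most $\varepsilon$ times in expectation, by Lemma~\ref{lem:est}(a). Otherwise $\gamma_e^{-2}=w_{ih}\le1$, and Lemma~\ref{lem:est}(c) applies. In both cases, the expected number of tests of $e$ in good counted steps is at most
\[
2+Lw_{ih}+\E\big[I_e\log_+(N/\kappa_e)\big].
\]
Fix either $i$ or $h$, and sum over the other index. There are at most $N$ terms. By Lemma~\ref{lem:keys}, the $r$-th smallest base key among these triples is at least $r/2$. So the logarithms add up to at most $\sum_{r=1}^{2N}\log(2N/r)\le2N$.
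\end{proof}

\section{Proof of Regret Lower Bound}\label{app:lower}
For Bernoulli distributions, $D(p\|p')\le(p-p')^2/(p'(1-p'))$. Our assumptions give $\Delta\le1/80$, and therefore
\begin{equation}\label{eq:kl}
D(\tfrac34-\Delta\,\|\,\tfrac34+\Delta)\le24\Delta^2,\qquad
D(p\,\|\,\tfrac34+\Delta)\le50\Delta^2\quad\text{for }p\in[\tfrac34-2\Delta,\tfrac34-\Delta].
\end{equation}
Suppose that a player values her core arm at $3/4$ and every other arm at most $1/2$. Then no round gives her negative expected regret, and each round away from her core arm costs at least $1/4$. We call such a player \emph{sensitive}.

\subsection{Proof of Lemma~\ref{lem:cores}}
\begin{proof}
In $U_0$, the ring is a cycle of first choices and leaves. Then $o_r$ and $b_r$ point to each other, for every $r$.

In $U_u$, let $p=p(u)$. The cycle $z_p\to\dots\to z_q\to c_1\to\dots\to c_u\to z_p$ consists of first choices and leaves. Then $z_{p-1},\dots,z_1$, in this order, lose their first choices and leave with their own arms. Arm $z_1$ is now gone, so $y_{2k}$ points to $a_{2k}$, and the cycle $y_{2k}\to a_{2k}\to o_{2k}\to y_{2k}$ leaves. This removes the first choice of $y_{2k-1}$, and the same argument applies to $r=2k-1,\dots,1$.
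\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}
\begin{proof}
In each of the two markets, at most $k-1$ players have regret above $R$. So for some $r\in[2k]$, player $b_r$ has regret at most $R$ in $U_0$, and player $a_r$ has regret at most $R$ in $U_u$. By Lemma~\ref{lem:cores}, each is sensitive in the respective market, with core arm $o_r$.

Let $E$ be the event that $b_r$ is matched to $o_r$ in at least $t/2$ of the first $t$ rounds. Then $R\ge\frac t8\Prob_0(E^c)$ and $R\ge\frac t8\Prob_u(E)$. Add these inequalities, and apply Lemma~\ref{lem:bh} and \eqref{eq:kl}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix a policy, and let $R$ be the largest value of $\Reg_{(k)}(T)$ over the finitely many ring markets with $q\in\{1,k\}$.

First take $q=1$. Arm $z_1$ serves at most one player per round, so for each $t$ some $u$ has $\E_0T_{c_u,z_1}(t)\le t/m\le2t/N$. With $t=\min\{T,\lfloor N/(48\Delta^2)\rfloor\}$, Lemma~\ref{lem:two} gives
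\[
R\ge\frac{t}{32e}=\Omega\big(\min\{T,N/\Delta^2\}\big).
\]

Now take $q=k$. In the core of $U_0$, the arms $z_1,\dots,z_k$ go to $y_{2k},z_1,\dots,z_{k-1}$, who are $k$ distinct sensitive players. One of them, say the holder of $z_p$, has regret at most $R$. Other players are then matched to $z_p$ in at most $4R$ rounds in expectation. At least $\lfloor m/k\rfloor\ge N/(4k)$ contestants have $p(u)=p$, so one of them has $\E_0T_{c_u,z_p}(T)\le16kR/N$. Lemma~\ref{lem:two} gives
\[
R\ge\frac T{32}e^{-x},\qquad\text{where }x=\frac{384k\Delta^2R}N>0.
\]
Hence $xe^x\ge12kT\Delta^2/N\ge T\Delta^2/N$. Since $e^{2x}\ge1+xe^x$ for $x\ge0$, we get $x\ge L/2$, that is, $R\ge NL/(768k\Delta^2)$. The two bounds together give $R=\Omega(\rho_k)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weak}}
\begin{proof}
Take $q=k$, and modify $U_0$ so that each contestant values \emph{all} of $z_1,\dots,z_k$ at distinct numbers in $[3/4-2\Delta,3/4-\Delta]$. Her successor keeps utility $3/4$, and her other arms have utilities $1/2-\Delta,1/2-2\Delta,\dots$. For each $u$ and $p$, define an alternative market by raising $U(c_u,z_p)$ to $3/4+\Delta$.

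The proof of Lemma~\ref{lem:cores} is unchanged. It also shows that no contestant receives any of the arms $z_1,\dots,z_k$, except that $c_u$ receives $z_p$ in the alternative for $(u,p)$. So all these markets satisfy the stated gap condition. By \eqref{eq:kl}, Lemma~\ref{lem:two} holds for them with $50$ in place of $24$.

Let $R$ be the largest value of $\Reg_{(k)}(T)$ over these markets. As before, in the base market some arm $z_p$ is matched to contestants in at most $4R$ rounds in expectation. Now all $m$ contestants are relevant to $z_p$, and one of them has $\E_0T_{c_u,z_p}(T)\le8R/N$. Thus $R\ge\frac T{32}e^{-x}$ with $x=400\Delta^2R/N$. As in the previous proof, $x\ge L/2$, so $R\ge NL/(800\Delta^2)$.
\end{proof}

\section{Technical Lemmas}
The following are standard; see \citet{lattimore2020}, Corollary~5.5 for the first, and Theorem~14.2 and Lemma~15.1 for the second. The multi-player form of the divergence decomposition appears in the appendix of \citet{lin2025}.

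\begin{lem}\label{lem:tail}
Let $D$ be the difference of two independent averages, each of $s$ independent $1$-subgaussian rewards. For $\theta\ge0$, each of $\Prob(D-\E D\ge\theta)$ and $\Prob(D-\E D\le-\theta)$ is at most $e^{-s\theta^2/4}$.
\end{lem}

\begin{lem}\label{lem:bh}
For probability measures $P,Q$ and any event $E$, we have $P(E^c)+Q(E)\ge\frac12e^{-D(P\|Q)}$. Suppose that $P$ and $Q$ are the laws of the first $t$ rounds of one policy in two Bernoulli markets that differ only in the entry $(c,z)$, with means $p$ and $p'$ respectively. Then $D(P\|Q)=\E_P[T_{c,z}(t)]\,D(p\|p')$.
\end{lem}

\end{document}
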